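\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hbmu}{\widehat{\bm{\mu}}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\hbSigma}{\widehat{\bm{\Sigma}}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Popt}{\Pi^{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\longrightarrow}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}
\newtheorem{prn}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{lem}{Lemma}[section]

\title{A Short Proof of Optimality for Hard-thresholding Rules based on Data Splitting in Imbalanced Classification}
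\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one of two classes is rare and the features are many, linear discriminant analysis (LDA) can assign almost every observation to the larger class. Mojiri, Khalili and Zeinal Hamadani introduced a remedy, the multiple-split hard-thresholding rule (Msplit-{\sc hr}). Their main result, given separately for diagonal and general covariance matrices, is that both of its misclassification rates are asymptotically those of the Bayes rule. We prove the two versions by one short argument, with the same rates. The selected features lie in a non-random set, on which one linear identity bounds the error in the coefficients of the rule. The triangle inequality does the rest. The only probabilistic tools are second moments and the normal and chi-square tail bounds. We also make explicit a bound on the constant in the threshold, which the original proofs use and without which the statements are false. Finally, a single inequality shows that the LDA ignores the minority class, under a weaker condition on the signal than the original one.
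\end{abstract}

\noindent{\sc Key words:} Asymptotic optimality, Data splitting, Feature screening, Imbalanced classes, Linear discriminant analysis.

\section{Introduction}

Linear discriminant analysis (LDA) deteriorates as the number of features grows, because the estimation errors of many coordinates accumulate. \citet{bickel2004} showed that it can become no better than tossing a coin. The usual cure is to discard features, by t-statistics \citep{fan2008}, by thresholding means and covariances \citep{shao2011}, by $\ell_1$ minimization \citep{cai2011}, or by screening \citep{pan2016}.

Unequal class sizes add a second difficulty. They bias the intercept of the rule, so that most of the errors fall on the minority class. \citet{bak2016} studied and corrected this bias for a thresholded independence rule. \citet{mojiri2022}, henceforth MKZ, considered class sizes with $n_2=o(n_1)$ and proposed Msplit-{\sc hr}. This rule selects features on one half of the data, fits a bias-corrected discriminant function on the other half, and averages over several splits. Their main result is its class-wise asymptotic optimality, for a diagonal covariance matrix (their Theorem 3.1) and for a general one (their Theorem 3.2). Their two proofs are the only ones we know. Each expands the mean and variance of the discriminant function into six terms, estimates these separately, and recombines them. Together they rest on five technical lemmas, among them a concentration inequality of \citet{bickel2008} and a tail-ratio limit of \citet{shao2011}.

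In this paper we derive both theorems from one proposition, without such expansions. Three observations make this possible. First, all the selected sets lie, with high probability, in one non-random set $T$. Restriction to a subset cannot increase a norm, so errors need to be estimated only on $T$. Second, the hypotheses force $|T|/n_2$ to be negligible against the squared Mahalanobis distance between the classes. The fitted rule is therefore a small relative perturbation of the Bayes rule, even when that distance tends to zero. Third, the perturbation can be measured on the coefficients of the rule. These solve a linear system, and a bound on their error survives averaging, however the splits depend on one another.

The ingredients have precedents. The set $T$ is used to bound the \emph{number} of selected features in Lemma 2 of \citet{shao2011} and in the proof of Lemma 3.2 of MKZ, who follow \citet{pan2016}. Our identity \eqref{eq:key} is the usual normal-equation identity. \citet{kuchibhotla2018} use it uniformly over submodels in regression, and its right-hand side is the residual on which the rule of \citet{cai2011} is built. \citet[Theorem 5.1]{girard2009} and \citet[Theorem 3.2]{luo2015} bound the average misclassification rate by the errors in direction and intercept, and Lemma \ref{lem:pert} is an elementary class-wise bound of that kind. Our contribution is the short route through these ideas. No result of the papers just mentioned is assumed.

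Section \ref{sec:lda} fixes the model and treats the LDA without feature selection. Section \ref{sec:msplit} defines Msplit-{\sc hr} and states the main results, and Remark \ref{rmk:const} there explains the one hypothesis of MKZ that has to be made precise. Section \ref{sec:concl} concludes. All proofs are in Appendices A--C. Our three theorems carry the same numbers as in the arXiv version of MKZ.

\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\vv\|_{\Sigma}=(\vv^\top\bSigma\vv)^{1/2}$. For an index set $A$, $\vv_A$ is the sub-vector and $\GG_A$ the principal sub-matrix indexed by $A$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ stays away from $0$ and $\infty$. Throughout, $p\ge2$, and limits are taken as $n_1,n_2\to\infty$ with $n_2=o(n_1)$. The dimension and the parameters may vary with $n=n_1+n_2$.

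\section{The LDA}\label{sec:lda}

We begin with the error rates of an arbitrary linear rule, and then recall why feature selection is needed.

\subsection{Overview}

An observation from Class $k\in\{1,2\}$ has law $N_p(\bmu_k,\bSigma)$, where $\bSigma=(\sigma_{ij})$ is positive definite and $\sigma_j^2=\sigma_{jj}$. Put
\[
\bmu_d=\bmu_2-\bmu_1\ne\mathbf 0,\qquad \bmu_a=\tfrac12(\bmu_1+\bmu_2),\qquad
\bbeta=\bSigma^{-1}\bmu_d,\qquad \Delta_p=\|\bbeta\|_\Sigma .
\]
The training data consist of independent observations, $n_k$ of them from Class $k$. Hats denote the estimates formed from the class sample means and the unbiased pooled covariance matrix.

A discriminant function $\delta$ assigns $\xx$ to Class 1 when $\delta(\xx)<0$, and to Class 2 otherwise. Every affine $\delta$ can be written as
\begin{equation}\label{eq:affine}
\delta(\xx)=\ww^\top(\xx-\bmu_a)+b .
\end{equation}
Given the fitted rule, the value of $\delta$ at a new observation is normal within each class. If $\ww\neq\mathbf 0$, the conditional misclassification rate (MCR) in Class $k$ is therefore
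\begin{equation}\label{eq:mcr}
\Pi_k=\Phi(\psi_k),\qquad
\psi_k=-\frac{\ww^\top\bSigma\bbeta}{2\|\ww\|_\Sigma}-\frac{(-1)^k\,b}{\|\ww\|_\Sigma},
\end{equation}
where $\Phi$ is the standard normal distribution function. The Bayes rule for equal priors has $(\ww,b)=(\bbeta,0)$, and both of its MCRs equal $\Popt=\Phi(-\Delta_p/2)$. The following term is from MKZ.

\begin{dfn}
A rule is asymptotically-strong optimal when $\Pi_1/\Popt$ and $\Pi_2/\Popt$ both tend to $1$ in probability.
\end{dfn}

\subsection{Impact of imbalance without feature selection}

Even with $\bSigma$ known, the plug-in rule fails once the error in $\hbmu_2$ dominates the distance between the classes.

\begin{thm}\label{thm:lda}
Let $\delta(\xx)=\hbmu_d^\top\bSigma^{-1}(\xx-\hbmu_a)$. If $p/n_2\to\infty$ and $\Delta_p^2=o(p/n_2)$, then $\Pi_1\pto0$ and $\Pi_2\pto1$.
\end{thm}

MKZ assume $\Delta_p^2=o(\sqrt{p/n_2})$, which is more restrictive. Our proof compares distances, in the spirit of \citet{hall2005}.

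\section{The Msplit hard-thresholding rule (Msplit-HR)}\label{sec:msplit}

Fix an integer $\calL\ge1$, and let $n_k'=\lfloor n_k/2\rfloor$ and $n'=n_1'+n_2'$. For each $\ell\le\calL$, the sample from Class $k$ is split into two halves of size $n_k'$. The splits are drawn independently of the observed values, and we condition on them. The first half of the data yields a set $A_\ell$ of selected features. The second half yields $\hbmu_{d,\ell}$, $\hbmu_{a,\ell}$ and a symmetric estimate $\GG_\ell$ of $\bSigma$. Both versions of Msplit-{\sc hr} have the form
\begin{equation}\label{eq:rule}
\delta(\xx)=\frac1{\calL}\sum_{\ell=1}^{\calL}\Big\{\ww_\ell^\top(\xx-\hbmu_{a,\ell})-\frac{r_\ell}{2}\Big\},
\end{equation}
where $r_\ell$ is a bias correction, and $\ww_\ell$ vanishes outside $A_\ell$ and solves
\begin{equation}\label{eq:normal}
(\GG_\ell)_{A_\ell}(\ww_\ell)_{A_\ell}=(\hbmu_{d,\ell})_{A_\ell}.
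\end{equation}
They differ only in the choice of $A_\ell$, $\GG_\ell$ and $r_\ell$. For both, we put
\[
\calS=\{j:\beta_j\ne0\},\qquad s=|\calS|,\qquad d_{0,n}=\min_{j\in\calS}|\mu_{dj}| .
\]

\begin{dfn}
A non-random set $T=T_n\subseteq\{1,\dots,p\}$ is an envelope if $\Pr(\calS\subseteq A_\ell\subseteq T)\to1$ for each $\ell\le\calL$.
\end{dfn}

The next proposition is the common part of the two theorems. Conditions (C1) and (C2), on the dimension and on the eigenvalues of $\bSigma$, are those of MKZ and are listed in Appendix \ref{app:lemmas}.

\begin{prn}\label{prn:main}
Assume (C2), and let $T$ be an envelope of size $q$. Suppose that, for a non-random sequence $\rho_n>0$ and each $\ell$,
\[
\|(\GG_\ell-\bSigma)_T\|=O_p(\rho_n),\qquad r_\ell=O_p(q/n_2),\qquad
\eps_n:=\Delta_p^{-1}\sqrt{q/n_2}+\rho_n\to0 .
\]
Then, for $k=1,2$, the rule \eqref{eq:rule} satisfies
\[
\Pi_k=\Phi\Big(-\tfrac12\Delta_p\{1+O_p(\eps_n)\}\Big).
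\]
If also $\Delta_p^2\eps_n\to0$, it is asymptotically-strong optimal.
\end{prn}

\subsection{Msplit-HR under a diagonal $\bSigma$}

Let $\bSigma$ be diagonal, so that $\calS$ is also the support of $\bmu_d$. Put $a_n=(1/n_1'+1/n_2')^{1/2}$, and let $t_j=\widehat\mu_{dj}/(a_n\widehat\sigma_j)$ be the t-statistics of the first half of split $\ell$. Given a threshold $\tau_n>0$, the rule (3.5) of MKZ is \eqref{eq:rule} with
\[
A_\ell=\{j:|t_j|>\tau_n\},\qquad \GG_\ell=\operatorname{diag}(\hbSigma_\ell),\qquad
r_\ell=\Big(\frac1{n_1'}-\frac1{n_2'}\Big)\frac{n'-2}{n'-4}\,|A_\ell| .
\]
Here $\hbSigma_\ell$ is the pooled covariance matrix of the second half, and we have simplified their ratio of gamma functions. The smallest noncentrality of an active t-statistic is
\[
\gamma_n=\min_{j\in\calS}\frac{|\mu_{dj}|}{a_n\sigma_j},
\]
and $\gamma_n\asymp\sqrt{n_2}\,d_{0,n}$ under (C2).

\begin{lem}\label{lem:diag}
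Assume (C1), (C2), $n_2d_{0,n}^2\to\infty$, $\log s=o(n_2d_{0,n}^2)$ and $\log(p-s)=o(\tau_n^2)$. Let $\tau_n=O(\sqrt{n_2}\,d_{0,n})$, with $\limsup\tau_n/\gamma_n<1$. Then there is an envelope whose size satisfies $q\le2s$ and $q=o(n_2\Delta_p^2)$.
\end{lem}

\begin{thm}\label{thm:diag}
In the setting of Lemma \ref{lem:diag}, put $\kappa_n=\max\{\Delta_p^{-1}\sqrt{s/n_2},\ \sqrt{(\log p)/n_1}\}$. For every fixed $\calL$:
\begin{itemize}
\item[(a)] $\Pi_k=\Phi\big(-\frac12\Delta_p\{1+O_p(\kappa_n)\}\big)$ for $k=1,2$;
\item[(b)] Msplit-{\sc hr} is asymptotically-strong optimal whenever $s\Delta_p^2=o(n_2)$ and $\Delta_p^2\sqrt{(\log p)/n_1}\to0$.
\end{itemize}
\end{thm}

\subsection{Msplit-HR under a general $\bSigma$}

For a general $\bSigma$, features are screened by the mean differences $\widehat\mu_{dj}$ of the first half. The rule (3.8) of MKZ is \eqref{eq:rule} with
\[
A_\ell=\{j:|\widehat\mu_{dj}|>\tau_n\},\qquad \GG_\ell=\hbSigma_\ell,\qquad
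r_\ell=\Big(\frac1{n_1'}-\frac1{n_2'}\Big)\frac{n'-2}{n'-3-|A_\ell|}\,|A_\ell| .
\]
If more than $n'-4$ features pass the threshold, $A_\ell$ is first truncated to the $n'-4$ with the largest $|\widehat\mu_{dj}|$. As in MKZ, let $m_{\max}=c_1s\max_j\beta_j^2/d_{0,n}^2$ for a constant $c_1>0$.

\begin{lem}\label{lem:gen}
Assume (C2), $n_2d_{0,n}^2\to\infty$ and $\log p=o(n_2d_{0,n}^2)$. Let $\tau_n\asymp d_{0,n}$, with $\limsup\tau_n/d_{0,n}<1$. Then the untruncated sets $A_\ell$ have an envelope whose size satisfies $q=O(m_{\max})$ and $q=o(n_2\Delta_p^2)$.
\end{lem}

\begin{thm}\label{thm:gen}
In the setting of Lemma \ref{lem:gen}, let $m_{\max}\sqrt{(\log p)/n_1}\to0$, and put
$\kappa_n'=\max\{\Delta_p^{-1}\sqrt{m_{\max}/n_2},\ m_{\max}\sqrt{(\log p)/n_1}\}$. For every fixed $\calL$:
\begin{itemize}
\item[(a)] $\Pi_k=\Phi\big(-\frac12\Delta_p\{1+O_p(\kappa_n')\}\big)$ for $k=1,2$;
\item[(b)] Msplit-{\sc hr} is asymptotically-strong optimal whenever $m_{\max}\Delta_p^2=o(n_2)$ and $\Delta_p^2m_{\max}\sqrt{(\log p)/n_1}\to0$.
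\end{itemize}
\end{thm}

The proof gives slightly more: each of the three factors $\log p$ in this statement can be replaced by $1$. The dimension then enters only through the screening condition of Lemma \ref{lem:gen}.

\begin{rmk}\label{rmk:const}
MKZ state the size of the threshold only as $\tau_n=O(\sqrt{n_2}\,d_{0,n})$ and $\tau_n\asymp d_{0,n}$. The proofs of their Lemmas 3.1(b) and 3.2(a) take the gap between the weakest signal and $\tau_n$ to be positive and of the order of that signal. Our two $\limsup$ conditions say exactly this. They cannot be omitted: both parts of both theorems become false if ``$<1$'' is relaxed even to ``$\le1$''. All the other hypotheses, and the conclusions, are as in MKZ.
\end{rmk}

\section{Conclusion}\label{sec:concl}

The optimality of Msplit-{\sc hr} comes from the existence of a small envelope together with the linear equation \eqref{eq:normal}. The diagonal and general cases differ only in how the envelope is found and how the covariance error on it is bounded.

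Working with coefficients also settles a point about multiple splits. The variance of the averaged discriminant function is $\calL^{-2}\sum_{\ell,m}\ww_\ell^\top\bSigma\ww_m$, whereas the expression in the proofs of MKZ keeps only the terms with $\ell=m$. Our argument accounts for all the terms without computing any of them.

The proof uses neither the independence of the two halves nor the exact form of the bias correction. The finite-sample gains that MKZ report for these devices are thus finer effects than the rates $\kappa_n$ and $\kappa'_n$ can detect. Quantifying them would be a natural next step.

\appendix

\section{Technical Lemmas}\label{app:lemmas}

This appendix lists the two standing conditions, a deterministic perturbation bound, and two standard bounds for maxima.

\medskip\noindent{\bf Technical Conditions:}
\begin{itemize}
\item[(C1)] $\log p=o(n_1)$.
\item[(C2)] The eigenvalues of $\bSigma$ lie in $[c_0^{-1},c_0]$ for a constant $c_0$.
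\end{itemize}
Since $\Delta_p^2=\bbeta^\top\bSigma\bbeta=\bmu_d^\top\bSigma^{-1}\bmu_d$, Condition (C2) gives
\begin{equation}\label{eq:norms}
\|\bbeta\|^2\le c_0\Delta_p^2,\qquad \|\bmu_d\|^2\le c_0\Delta_p^2,\qquad \|\vv\|_\Sigma^2\le c_0\|\vv\|^2\quad\text{for all }\vv .
\end{equation}

\begin{lem}\label{lem:pert}
Suppose that the rule \eqref{eq:affine} has $\|\ww-\bbeta\|_\Sigma\le\eps\Delta_p$ and $|b|\le\eps\Delta_p^2$, with $\eps\le1/2$. Then, for $k=1,2$,
\[
|\psi_k+\Delta_p/2|\le3\eps\Delta_p,\qquad |\log(\Pi_k/\Popt)|\le9\eps(1+\Delta_p^2).
\]
\end{lem}

\noindent{\bf Proof.}
We have $\|\ww\|_\Sigma\ge(1-\eps)\Delta_p$, so $|b|/\|\ww\|_\Sigma\le2\eps\Delta_p$. By the Cauchy--Schwarz inequality,
\[
\Delta_p\ \ge\ \frac{\ww^\top\bSigma\bbeta}{\|\ww\|_\Sigma}\ \ge\ \|\ww\|_\Sigma-\|\ww-\bbeta\|_\Sigma\ \ge\ (1-2\eps)\Delta_p .
\]
The first claim now follows from \eqref{eq:mcr}, and it implies $|\psi_k|\le2\Delta_p$.

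Let $\phi=\Phi'$. We use the Mills ratio bound $(\log\Phi)'(x)=\phi(x)/\Phi(x)\le1+|x|$. It is clear for $x\ge0$, and for $x<0$ it follows by integrating $-\{\phi(u)/(1+u)\}'\le\phi(u)$ over $u\ge|x|$. By the mean value theorem,
$|\log(\Pi_k/\Popt)|\le3\eps\Delta_p(1+2\Delta_p)\le9\eps(1+\Delta_p^2)$. $\blacksquare$

\begin{lem}\label{lem:max}
(a) For standard normal $Z_1,\dots,Z_N$ with any dependence, $\max_j|Z_j|=O_p(\sqrt{\log(2N)})$.

\noindent(b) Under (C1), the pooled variances of a half-sample satisfy
\[
\max_{j\le p}|\widehat\sigma_j^2/\sigma_j^2-1|=O_p\big(\sqrt{(\log p)/n_1}\big).
\]
\end{lem}

\noindent{\bf Proof.}
For (a), sum the bound $\Pr(|Z_j|>x)\le2e^{-x^2/2}$ over $j$, with $x=M\sqrt{\log(2N)}$ and $M$ large. For (b), $\nu\widehat\sigma_j^2/\sigma_j^2$ is $\chi^2_\nu$ with $\nu=n'-2\asymp n_1$. Since $e^{-\lambda}(1-2\lambda)^{-1/2}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$, Chernoff's bound with $\lambda=\pm x/4$ gives $\Pr(|\chi_\nu^2/\nu-1|>x)\le2e^{-\nu x^2/8}$ for $0<x\le1$. Sum this over $j$ with $x=M\sqrt{\log(2p)/\nu}$, which tends to $0$ by (C1). $\blacksquare$

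\section{Proofs of the main results}

The results are proved in the order in which they were stated.

\medskip\noindent{\bf Proof of Theorem \ref{thm:lda}.}
After the change of variables $\xx\mapsto\bSigma^{-1/2}\xx$, we may take $\bSigma=\mathbf I$. Let $e_k=\|\hbmu_k-\bmu_k\|$ and $R=\sqrt{p/n_2}$, so that $R\to\infty$ and $\Delta_p=o(R)$. As $n_ke_k^2$ is $\chi_p^2$, we have $e_2/R\pto1$ and $e_1/R\pto0$. An observation from Class $k$ is assigned to Class 2 with conditional probability $\Phi(\delta(\bmu_k)/\|\hbmu_d\|)$. Since $\delta(\xx)=\hbmu_d^\top(\xx-\hbmu_1)-\|\hbmu_d\|^2/2$,
\[
\frac{\delta(\bmu_k)}{\|\hbmu_d\|}\le\|\bmu_k-\hbmu_1\|-\frac{\|\hbmu_d\|}2
\le(\Delta_p+e_1)-\frac{e_2-e_1-\Delta_p}{2}=-\frac R2\{1+o_p(1)\}.
\]
That conditional probability is therefore $o_p(1)$ for both classes. $\blacksquare$

\medskip\noindent{\bf Proof of Proposition \ref{prn:main}.}
Fix a split and drop the index $\ell$. Consider the errors of its second half on $T$,
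\[
e=\|(\hbmu_1-\bmu_1)_T\|+\|(\hbmu_2-\bmu_2)_T\|,\qquad g=\|(\GG-\bSigma)_T\| .
\]
Because $T$ is non-random, $\mathbb E\|(\hbmu_k-\bmu_k)_T\|^2\le c_0q/n_k'$. Hence $e=O_p(\sqrt{q/n_2})=O_p(\eps_n\Delta_p)$. By hypothesis, $g=O_p(\eps_n)$.

With probability tending to one, $\calS\subseteq A\subseteq T$ and $g\le1/(2c_0)$. On this event the eigenvalues of $\GG_A$ are at least $1/(2c_0)$. Also $\bbeta$ vanishes outside $A$, so $\bSigma_A\bbeta_A=(\bmu_d)_A$. Subtracting this from \eqref{eq:normal} gives
\begin{equation}\label{eq:key}
\GG_A(\ww-\bbeta)_A=(\hbmu_d-\bmu_d)_A-(\GG-\bSigma)_A\,\bbeta_A .
\end{equation}
Restriction from $T$ to $A$ increases neither vector nor operator norms. So, by \eqref{eq:norms},
\begin{equation}\label{eq:w}
\|\ww-\bbeta\|\le2c_0(e+g\|\bbeta\|)=O_p(\eps_n\Delta_p),
\end{equation}
and in particular $\|\ww\|=O_p(\Delta_p)$. In the form \eqref{eq:affine}, the rule of this split has intercept $b=-\ww^\top(\hbmu_a-\bmu_a)-r/2$. Since $\ww$ vanishes outside $T$ and $q/n_2\le\eps_n^2\Delta_p^2$,
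\begin{equation}\label{eq:b}
|b|\le\tfrac12\big(\|\ww\|\,e+|r|\big)=O_p(\eps_n\Delta_p^2).
\end{equation}

The coefficients of \eqref{eq:rule} are the averages of the $\calL$ pairs $(\ww_\ell,b_\ell)$. By the triangle inequality, they satisfy the $O_p$ bounds in \eqref{eq:w} and \eqref{eq:b} as well. For the averaged rule we thus have
\[
\eps:=\max\big\{\|\ww-\bbeta\|_\Sigma/\Delta_p,\ |b|/\Delta_p^2\big\}=O_p(\eps_n)=o_p(1),
\]
and the two inequalities of Lemma \ref{lem:pert} give the two assertions. $\blacksquare$

\medskip\noindent{\bf Proof of Lemma \ref{lem:diag}.}
Write $t_j=(\sigma_j/\widehat\sigma_j)\{\mu_{dj}/(a_n\sigma_j)+Z_j\}$ with standard normal $Z_j$. By Lemma \ref{lem:max}, $\max_j|\sigma_j/\widehat\sigma_j-1|=o_p(1)$ and $\max_{j\in\calS}|Z_j|=o_p(\gamma_n)$. So $\min_{j\in\calS}|t_j|\ge\gamma_n\{1-o_p(1)\}$, and $\Pr(\calS\subseteq A_\ell)\to1$.

If $p-s\ge2$, the same lemma gives $\max_{j\notin\calS}|t_j|=o_p(\tau_n)$, and we take $T=\calS$. Otherwise we take $T=\{1,\dots,p\}$. In either case \eqref{eq:norms} yields
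$q\le2s\le2\|\bmu_d\|^2/d_{0,n}^2=o(n_2\Delta_p^2)$. $\blacksquare$

\medskip\noindent{\bf Proof of Theorem \ref{thm:diag}.}
Apply Proposition \ref{prn:main} with the envelope of Lemma \ref{lem:diag}. When $A_\ell\subseteq T$, we have $r_\ell=O(q/n_2)$. By Lemma \ref{lem:max}(b) and (C2), we may take $\rho_n=\sqrt{(\log p)/n_1}$. Then $\eps_n\to0$ and $\eps_n=O(\kappa_n)$, which gives (a). The conditions in (b) say that $\Delta_p^2\kappa_n\to0$. $\blacksquare$

\medskip\noindent{\bf Proof of Lemma \ref{lem:gen}.}
Take $T=\{j:|\mu_{dj}|>\tau_n/2\}$. By Lemma \ref{lem:max}(a),
\[
\max_{j\le p}|\widehat\mu_{dj}-\mu_{dj}|=O_p\big(\sqrt{(\log p)/n_2}\big)=o_p(d_{0,n}).
\]
With probability tending to one, this maximum is less than both $d_{0,n}-\tau_n$ and $\tau_n/2$, and then $\calS\subseteq A_\ell\subseteq T$. Moreover, $q\le4\|\bmu_d\|^2/\tau_n^2$. This is $o(n_2\Delta_p^2)$ by \eqref{eq:norms}, and it is $O(m_{\max})$ because $\|\bmu_d\|^2=\|\bSigma\bbeta\|^2\le c_0^2\,s\max_j\beta_j^2$. $\blacksquare$

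\medskip\noindent{\bf Proof of Theorem \ref{thm:gen}.}
The envelope of Lemma \ref{lem:gen} has size $q=O(m_{\max})=o(\sqrt{n_1})$. So for large $n$, on the event that the untruncated $A_\ell$ lies in $T$, no truncation occurs and $r_\ell=O(q/n_2)$. The matrix $(n'-2)\hbSigma_\ell$ is Wishart, so the $(i,j)$ entry of $\hbSigma_\ell$ has mean $\sigma_{ij}$ and variance $(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)/(n'-2)$. Bounding the operator norm by the Frobenius norm, we get
\[
\mathbb E\|(\hbSigma_\ell-\bSigma)_T\|^2\le\frac{2c_0^2q^2}{n'-2}.
\]
Proposition \ref{prn:main} therefore applies with $\rho_n=q/\sqrt{n_1}$. Here $\eps_n\to0$ and $\eps_n=O(\kappa_n')$, which gives (a). The conditions in (b) say that $\Delta_p^2\kappa_n'\to0$. $\blacksquare$

\section{Remaining Proofs}

\noindent{\bf Proof of the Claim in Remark \ref{rmk:const}.}
Let $n_1=2N^2$, $n_2=2N$ and $p=N\to\infty$. Take $\bSigma=\mathbf I$, $\bmu_d=(1,0,\dots,0)^\top$ and $\calL=c_1=1$, so that $s=d_{0,n}=\Delta_p=m_{\max}=1$ and $\gamma_n=1/a_n$. Use $\tau_n=\gamma_n$ in the diagonal rule and $\tau_n=1$ in the general rule. Both $\limsup$'s equal $1$. Every other hypothesis of the two theorems holds, including those of part (b), and $\kappa_n,\kappa_n'\to0$.

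By Lemma \ref{lem:max}, features $2,\dots,p$ are discarded with probability tending to one. Both rules also discard feature $1$ if the first half has $|\widehat\mu_{d1}|\le1$ and $\widehat\sigma_1\ge1$. These two events are independent, and each has probability tending to $1/2$. Thus, with probability at least $1/4-o(1)$, nothing is selected, $\delta\equiv0$ and $\Pi_2=0$. As $\Popt=\Phi(-1/2)$, both (a) and (b) fail. $\blacksquare$

\end{document}
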